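\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{How little volume the information-poor asset can attract in predictable multi-asset minority games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bianconi, De Martino, Ferreira and Marsili found that, in a two-asset Minority Game, speculators who must trade prefer the asset with less information. They expected the same for any number $K$ of assets. We determine how far this extends, for large populations and in the phase where every asset is predictable. If speculators must trade, the asset with the fewest information patterns receives at least a fraction $2^{1-K}$ of their volume, whatever the density of producers. The constant is optimal for every $K$, and it equals the even share $1/K$ only for $K=2$. At any fixed positive density of producers the infimum of this fraction is $2^{-K}e^{\Theta(\sqrt K)}$, while without producers it is at least $K^{-3/2}/32$. With three or more assets, or with the option to abstain, sufficiently many producers reverse the whole ranking of volumes. All results are proved for the on-line game with binary strategies.
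\end{abstract}

\maketitle

\section{Introduction}

Minority Games (MGs) describe speculators who learn to exploit patterns in a market and who erode those patterns by doing so \cite{CZ,book,cool}. Their stationary states minimize the predictability of the market \cite{CMZ}. In the grand-canonical version speculators may abstain, and non-adaptive traders called producers supply the information on which they profit \cite{GCMG}.

When several assets are available, one can ask where the speculators go. Bianconi, De Martino, Ferreira and Marsili \cite{BDFM} studied this question for two assets by replica and path-integral methods and by simulation (see also \cite{review}). Over the parameters they examined, speculators who are forced or paid to trade favour the asset with fewer information patterns. In their canonical game this is also the less predictable asset. They expected these conclusions to hold for any number of assets. Effective single-agent equations for $K$ assets were later derived by De Martino, P\'erez Castillo and Sherrington \cite{DPS}, and a spontaneous asymmetry between identical markets with endogenous information was studied in \cite{WW}. We know of no earlier bound on the volumes, and of no earlier counterexample to the expected extension.

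Our results concern the phase in which every asset is predictable. The first is a lower bound. If speculators must trade, the asset with the fewest patterns gets at least a fraction $2^{1-K}$ of their volume, and any asset with more patterns gets less than $1/2$. For $K=2$ this proves the effect found in \cite{BDFM} throughout the phase and at every density of producers. Neither constant can be improved for any $K$. Among ten assets, for instance, the one that is supposed to be preferred may get less than $0.2\%$ of the volume.

Our second result is that few producers are needed for this collapse. At any fixed positive density of producers, the infimum of the share is $2^{-K}e^{\Theta(\sqrt K)}$. Without producers it lies between $K^{-3/2}/32$ and $1/K$.

Finally, we show that the preference itself is special to two alternatives. With a third asset, or with the option to abstain at any finite incentive, enough producers make volume strictly increasing in the number of patterns. Even without producers, speculators who must choose among $K\ge3$ assets with sufficiently many patterns trade most in the \emph{most} predictable one.

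The reversal by producers rests on a known fact about random choice. Among three or more independent centered Gaussian scores, the most variable is the most likely to be the largest, whereas between two scores the variances are irrelevant; see Evans, Rivest and Stark \cite{ERS}. In the game the variances are endogenous and compete with the agents' own market impact. Two comparison lemmas let us control both effects without solving the self-consistent equations.

Section \ref{sec:can} defines the model and treats speculators who must trade. Section \ref{sec:gc} lets them abstain, and Sec.~\ref{sec:concl} concludes. The Appendix derives the stationary state from the dynamics using standard tools.

\section{Canonical Minority Game with $K$ assets}
\label{sec:can}

\subsection{The model and its stationary state}

There are $N$ speculators and $K\ge2$ assets. At each time, asset $\gamma$ displays an independent uniform pattern $\mu_\gamma(t)\in\{1,\dots,P_\gamma\}$, where $P_\gamma/N\to\alpha_\gamma\in(0,\infty)$. We label the assets so that $\alpha_1\le\dots\le\alpha_K$ and call asset $1$ the information-poor one.

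Speculator $i$ has one strategy per asset, made of quenched independent uniform signs $a^\mu_{i\gamma}$. Asset $\gamma$ also has $N_{p,\gamma}$ producers with independent strategies of the same kind, whose total bid is $B_\gamma^\mu$. As in \cite{BDFM}, the density of producers $n=\lim N_{p,\gamma}/P_\gamma\ge0$ is the same for all assets. The dynamics is
\begin{gather}
s_i(t)=\arg\max_{0\le\gamma\le K}U_{i\gamma}(t),\qquad
A_\gamma(t)=\sum_i a_{i\gamma}^{\mu_\gamma(t)}\delta_{s_i(t),\gamma}+B_\gamma^{\mu_\gamma(t)},\nonumber\\
U_{i\gamma}(t+1)=U_{i\gamma}(t)-a_{i\gamma}^{\mu_\gamma(t)}A_\gamma(t),\qquad U_{i0}(t)=\epsilon t .
\end{gather}
The choice $\gamma=0$ is abstention. Initial scores are arbitrary, and ties are broken in any way before the patterns are drawn.

We write $\epsilon=-\infty$ for the game in which abstention is forbidden, and call it canonical. The canonical model of \cite{BDFM} is the case $K=2$, $n=0$. The description of the stationary state and Lemmas \ref{lem:order} and \ref{lem:half} hold for all $\epsilon\in[-\infty,\infty)$.

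With $\langle\cdot\rangle_t$ the average over the first $t$ steps, the volume and the predictability of asset $\gamma$ are
\begin{equation}
v_\gamma(t)=\frac1N\sum_i\langle\delta_{s_i,\gamma}\rangle_t,\qquad
H_\gamma(t)=\frac1{NP_\gamma}\sum_\mu\langle A_\gamma|\mu\rangle_t^2 .
\end{equation}
Their limits are given by a convex problem. Let $D=\{p\in[0,1]^K:\sum_\gamma p_\gamma\le1\}$, with $\sum_\gamma p_\gamma=1$ imposed if $\epsilon=-\infty$. Let $z$ be a standard Gaussian vector in $\mathbb R^K$. For a measurable map $\pi:\mathbb R^K\to D$, put
\[
v_\gamma=\E\pi_\gamma(z),\qquad Q_\gamma=\E\pi_\gamma(z)^2,\qquad L_\gamma=\E z_\gamma\pi_\gamma(z),
\]
and
\begin{equation}
r_\gamma=\Big(\sqrt{Q_\gamma+n\alpha_\gamma}-L_\gamma/\sqrt{\alpha_\gamma}\Big)_+,\qquad
J(\pi)=\sum_\gamma r_\gamma^2+2\epsilon\sum_\gamma v_\gamma .
\label{J}
\end{equation}
The last term is omitted if $\epsilon=-\infty$. We call the market \emph{predictable} if $J$ has a minimizer with $r_\gamma>0$ for every $\gamma$.

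\begin{proposition}\label{prop}
$J$ has a minimizer. In a predictable market the minimizer is unique and, with $H_\gamma=r_\gamma^2$,
\[
\limsup_{t\to\infty}\big(|v_\gamma(t)-v_\gamma|+|H_\gamma(t)-H_\gamma|\big)\longrightarrow0
\]
in probability as $N\to\infty$.
\end{proposition}

The proof is in the Appendix. From now on $\pi$ is this minimizer, and limits in $K$, $n$ or $\alpha$ are taken after those in $t$ and $N$. Define
\begin{equation}
\rho_\gamma=\sqrt{n+Q_\gamma/\alpha_\gamma},\qquad
k_\gamma=1-\frac{L_\gamma}{\alpha_\gamma\rho_\gamma},\qquad
h_\gamma=k_\gamma\rho_\gamma .
\label{sc}
\end{equation}
Then $k_\gamma>0$ and $H_\gamma=\alpha_\gamma h_\gamma^2=k_\gamma^2(Q_\gamma+n\alpha_\gamma)$. Since $L_\gamma\le\sqrt{Q_\gamma}$, we also have $k_\gamma\ge1-\alpha_\gamma^{-1/2}$.

The gradient of $r_\gamma^2$ is $2(k_\gamma\pi_\gamma-h_\gamma z_\gamma)$. The first-order condition for (\ref{J}) therefore reads $\pi(z)=p(h_1z_1,\dots,h_Kz_K)$, where $p(x)$ maximizes
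\[
\sum_\gamma\big[(x_\gamma-\epsilon)p_\gamma-k_\gamma p_\gamma^2/2\big]
\]
over $D$, again without the $\epsilon$ term in the canonical game. Explicitly,
\begin{equation}
p_\gamma(x)=\frac{(x_\gamma+c)_+}{k_\gamma},\qquad c=\min(c_0,-\epsilon),\qquad
\sum_\gamma\frac{(x_\gamma+c_0)_+}{k_\gamma}=1 .
\label{rule}
\end{equation}
These are single-agent equations of the kind obtained heuristically in \cite{BDFM,DPS}. The field $x_\gamma=h_\gamma z_\gamma$ measures how well the agent's strategy suits asset $\gamma$, and $k_\gamma$ is the cost of her own impact on it.

The rule (\ref{rule}) makes sense for any nonempty subset of the assets, with the $k_\gamma$ held fixed. It has three elementary properties.
\begin{itemize}
\item[(P1)] $p_\gamma$ is nondecreasing in $x_\gamma$.
\item[(P2)] Adding an asset $j$ increases no existing share, and the new value of $p_\gamma+p_j$ is at least the old value of $p_\gamma$.
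\item[(P3)] If $x_\gamma\ge x_j+k_\gamma$, then $p_j=0$.
\end{itemize}
For (P1) and (P2), note that raising a field or adding an asset cannot increase $c$. If $c$ is unchanged the claims are clear. If it drops, the new shares sum to one and none of the remaining shares has increased. Property (P3) follows from $x_\gamma+c\le k_\gamma p_\gamma\le k_\gamma$.

Since $\pi_\gamma$ rises from $0$ to $1$ with $z_\gamma$, we have $Q_\gamma,L_\gamma>0$, and so $0<k_\gamma<1$.

\subsection{The lower bound}

The first lemma says that impact costs less in an asset with fewer patterns, whatever else is traded.

\begin{lemma}\label{lem:order}
In a predictable market, $\alpha_\gamma<\alpha_\delta$ implies $k_\gamma<k_\delta$, and $\alpha_\gamma=\alpha_\delta$ implies $k_\gamma=k_\delta$.
\end{lemma}

\begin{proof}
Call the two assets $1$ and $2$. Let $\pi'$ be obtained from $\pi$ by exchanging both the arguments $z_1,z_2$ and the components $\pi_1,\pi_2$. If $\alpha_1=\alpha_2$, uniqueness gives $\pi'=\pi$, so $k_1=k_2$.

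In general $\pi'$ has the same total volume as $\pi$, so optimality gives
\[
\sum_\gamma\E(k_\gamma\pi_\gamma-h_\gamma z_\gamma)(\pi'_\gamma-\pi_\gamma)\ge0 .
\]
For $\gamma\ge3$ the exchange preserves $Q_\gamma$ and $L_\gamma$, so these terms are nonpositive by the Cauchy--Schwarz inequality. For $\gamma=1,2$ we use $\E\pi_\gamma\pi'_\gamma\le\sqrt{Q_1Q_2}$ and obtain
\begin{equation}
\Delta:=k_1Q_1+k_2Q_2-(k_1+k_2)\sqrt{Q_1Q_2}-(h_1-h_2)(L_1-L_2)\le0 .
\label{swap}
\end{equation}
Put $e_\gamma=\sqrt{Q_\gamma/\alpha_\gamma}>0$, $b_1=k_1(1-k_2)$ and $b_2=k_2(1-k_1)$. By (\ref{sc}),
\begin{align*}
k_\gamma Q_\gamma-h_\gamma L_\gamma&=k_\gamma^2Q_\gamma-n\alpha_\gamma k_\gamma(1-k_\gamma),\\
h_1L_2+h_2L_1&=\rho_1\rho_2(b_1\alpha_2+b_2\alpha_1).
\end{align*}
Now $\rho_1\rho_2\ge e_1e_2+n$ and $k_1+k_2=2k_1k_2+b_1+b_2$. Hence
\begin{align*}
\Delta\ge{}&\big(k_1\sqrt{Q_1}-k_2\sqrt{Q_2}\big)^2
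+e_1e_2\big(\sqrt{\alpha_2}-\sqrt{\alpha_1}\big)\big(b_1\sqrt{\alpha_2}-b_2\sqrt{\alpha_1}\big)\\
&+n(k_1-k_2)\big[(1-k_2)\alpha_2-(1-k_1)\alpha_1\big].
\end{align*}
Suppose $\alpha_1<\alpha_2$ and $k_1\ge k_2$. Then $b_1\ge b_2>0$, so the second term is positive and the other two are nonnegative. This contradicts (\ref{swap}).
\end{proof}

The second lemma says that a competitor with a higher impact cost takes at most half of an asset's volume. We write $\clip(y;a,b)$ for the point of $[a,b]$ nearest to $y$.

\begin{lemma}\label{lem:half}
Let the fields $x_\gamma$ be independent and symmetric. Let $S$ be a set of assets containing $1$, and let $j\notin S$ have $k_j\ge k_1$. Then adding $j$ to $S$ leaves $\E p_1$ at least half as large as before.
\end{lemma}

\begin{proof}
Condition on all fields except $x_1$ and $x_j$. Let $w(x_1)$ be the share of asset $1$ before the addition. After it, $T=p_1+p_j\ge w$ by (P2), and $T$ is split optimally between the two assets. With $d=(x_1-x_j)/(k_1+k_j)$,
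\[
p_1=\clip\Big(\frac{k_jT}{k_1+k_j}+d;\,0,T\Big)\ge\clip\Big(\frac w2+d;\,0,w\Big)
=\frac w2+\clip\Big(d;-\frac w2,\frac w2\Big).
\]
At $x_1=y$, the average of the last term over $x_j$ is $\psi(y,w(y))$, where
\[
\psi(y,w)=\int_0^{w/2}\big[\Pb(d>u\,|\,x_1=y)-\Pb(d<-u\,|\,x_1=y)\big]\,du .
\]
By the symmetry of $x_j$, the integrand is odd in $y$ and nonnegative for $y\ge0$. For such $y$, (P1) gives $w(y)\ge w(-y)$. Therefore
\[
\psi(y,w(y))+\psi(-y,w(-y))=\psi(y,w(y))-\psi(y,w(-y))\ge0 .
\]
Averaging over the symmetric variable $x_1$ gives $\E p_1\ge\E w/2$.
\end{proof}

\begin{theorem}\label{thm:bound}
In a predictable canonical market, for every $n\ge0$,
\begin{equation}
v_1\ge2^{1-K},\qquad\text{and}\qquad v_\gamma<\tfrac12\ \text{ whenever }\alpha_\gamma>\alpha_1 .
\label{main}
\end{equation}
If $K=2$ and $\alpha_1<\alpha_2$, then $v_1>v_2$ and $H_1<H_2$.
\end{theorem}

\begin{proof}
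By Lemma \ref{lem:order}, $k_1$ is the smallest of the $k_\gamma$. Freeze all $h_\gamma$ and $k_\gamma$ at their values in the full market. Start from asset $1$ alone, where $p_1=1$, and add the others one at a time. Lemma \ref{lem:half} gives $v_1\ge2^{1-K}$.

If only assets $1$ and $\gamma$ are kept, then $p_1=\clip(q+\xi;0,1)$, where $q=k_\gamma/(k_1+k_\gamma)$ and $\xi$ is a nondegenerate centered Gaussian variable. The mean of $p_1$ is strictly increasing in $q$ and equals $1/2$ at $q=1/2$. If $\alpha_\gamma>\alpha_1$, then $q>1/2$ and so $\E p_\gamma<1/2$. By (P2), restoring the other assets cannot increase this mean.

For $K=2$, the same formula and the symmetry of $\xi$ give
\[
k_\gamma^2Q_\gamma=\frac12\Big(\frac{k_1k_2}{k_1+k_2}\Big)^2
\E\big[\min(1+|\xi|u_\gamma,u_\gamma)^2+(1-|\xi|u_\gamma)_+^2\big],
\]
with $u_1=1/q<u_2=1/(1-q)$. As functions of $u>1$, for $\xi\ne0$, the first term in the bracket has slope greater than $2\min(|\xi|,1)$ and the second has slope at least $-2\min(|\xi|,1)$. Thus $k_1^2Q_1<k_2^2Q_2$. Adding $k_1^2n\alpha_1\le k_2^2n\alpha_2$ gives $H_1<H_2$.
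\end{proof}

\subsection{Optimality and the role of producers}

Let $v_*(K,n)$ be the infimum of $v_1$ over all predictable canonical markets with $K$ assets and producer density $n$.

\begin{theorem}\label{thm:sharp}
(a) For all $K\ge2$ and $n>0$,
\begin{equation}
2^{1-K}\le v_*(K,n)\le2^{1-K}\exp\big(2n^{-1/4}\sqrt K\big).
\end{equation}
In particular $\inf_nv_*(K,n)=2^{1-K}$.

(b) For each $n>0$ there is $\beta_n>0$ such that $v_*(K,n)\ge2^{-K}\exp(\beta_n\sqrt K)$ for all large $K$.

(c) For all $K\ge2$, $K^{-3/2}/32\le v_*(K,0)\le1/K$.
\end{theorem}

We first bound from below the response of an asset to its own field. Here $Z$ is a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$.

\begin{lemma}\label{lem:resp}
In a predictable canonical market, suppose that $j\ne\gamma$ and $Th_\gamma\ge h_j+\max(k_\gamma,k_j)$. Then
\[
L_\gamma\ge T\,\Pb(|Z|\le1)\,\Pb(Z\ge T)\,v_\gamma .
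\]
For $T=2$ the constant exceeds $1/33$.
\end{lemma}

\begin{proof}
Condition on all coordinates except $z_\gamma$ and $z_j$. Let $g(z_\gamma)\ge\pi_\gamma$ be the share of $\gamma$ when $j$ is removed. If $|z_j|\le1$ and $y\ge T$, then (P3) shows that $\pi_\gamma=g(y)$ at $z_\gamma=y$, and that $\pi_\gamma=0$ at $z_\gamma=-y$.

In $\E z_\gamma\pi_\gamma$, pair each value $y>0$ of $z_\gamma$ with $-y$. Every pair contributes nonnegatively by (P1). So the conditional expectation is at least $T\,\Pb(|Z|\le1)\,\E[g(Z);Z\ge T]$. Since $g$ is nondecreasing, $\E[g(Z);Z\ge T]\ge\Pb(Z\ge T)\,\E g(Z)$. Averaging over the other coordinates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $F(m,R)=\E\big(1-R\sum_{l=1}^m(z_l)_+\big)_+$. Splitting according to the number $j$ of positive coordinates gives
\[
F(m,R)=2^{-m}\sum_{j=0}^m\binom mj\int_{[0,\infty)^j}\Big(1-\sum_ly_l\Big)_+\prod_{l=1}^j\frac{2\varphi(y_l/R)}R\,dy .
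\]
Without the product, the integral equals $1/(j+1)!$. Since $2\varphi<1$,
\begin{equation}
F(m,R)\le2^{-m}\sum_j\frac{(m/R)^j}{j!^2}\le2^{-m}e^{2\sqrt{m/R}} .
\label{Fup}
\end{equation}
If $R\ge33$, then $2\varphi(y/R)\ge3/4$ on $[0,1]$. Keeping only the term $j=\lfloor\sqrt{m/(4R)}\rfloor$, and using $\binom mj\ge(m/j)^j$ and $j!\le j^j$, we get
\begin{equation}
F(m,R)\ge2^{-m}\,3^j/(j+1).
\label{Flow}
\end{equation}

(a) The lower bound is Theorem \ref{thm:bound}. For the upper bound take $\alpha_2=\dots=\alpha_K=4$ and let $\alpha_1\to0$.

This market is predictable. For $\gamma\ge2$ we have $r_\gamma>0$, because $L_\gamma\le\sqrt{Q_\gamma}$ and $n>0$. Suppose that a minimizer has $r_1=0$, and move it by a step $t$ towards $\bar\pi=\E[\pi|z_2,\dots,z_K]$. Then $r_1^2=O(t^2)$. For $\gamma\ge2$, $L_\gamma$ is unchanged and $Q_\gamma$ decreases at the initial rate $2\E(\pi_\gamma-\bar\pi_\gamma)^2$. Optimality forces $\pi_\gamma=\bar\pi_\gamma$ for all $\gamma\ge2$. Then $\pi_1=1-\sum_{\gamma\ge2}\pi_\gamma$ does not depend on $z_1$. So $L_1=0$ and $r_1>0$, a contradiction.

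For $\gamma\ge2$ we have $k_\gamma\ge1/2$, $\rho_\gamma\ge\sqrt n$ and $h_\gamma\le\sqrt{n+1}$. Also $L_1\le\alpha_1\rho_1\le\sqrt{\alpha_1+n\alpha_1^2}\to0$. If $h_1$ stayed bounded away from zero along a subsequence, Lemma \ref{lem:resp} with a fixed large $T$ would give $v_1\to0$, contrary to Theorem \ref{thm:bound}. Hence $h_1\to0$.

On the event $\pi_1>0$ we have $c>-h_1|z_1|$, so $\pi_\gamma\ge\sqrt n(z_\gamma)_+-2h_1|z_1|$ for $\gamma\ge2$. Consequently
\[
\pi_1\le\Big(1-\sqrt n\sum_{\gamma\ge2}(z_\gamma)_+\Big)_++2Kh_1|z_1|
\]
everywhere. Thus $v_*(K,n)\le F(K-1,\sqrt n)$, and (\ref{Fup}) applies.

(b) Consider any predictable canonical market and put $Y=\sum_{\gamma\ge2}\rho_\gamma(z_\gamma)_+$. If $z_1=0$ and $Y<1$, then $c>0$ and $\pi_1=c/k_1$. Since $k_1$ is the smallest impact cost, $1=\sum_\gamma\pi_\gamma\le Y+Kc/k_1$. So $\pi_1\ge(1-Y)_+/K$ at $z_1=0$, and by (P1) for all $z_1\ge0$. For every $n\ge0$ we therefore have
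\begin{equation}
v_1\ge\frac{\E(1-Y)_+}{2K}.
\label{Y}
\end{equation}

Let $j$ minimize $\max(h_j,k_j)$. If $\gamma\ne j$ and $\rho_\gamma\ge1$, then $h_\gamma$ is at least each of $k_\gamma,h_j,k_j$. Lemma \ref{lem:resp} with $T=2$ gives $Q_\gamma\le v_\gamma\le33L_\gamma$. As $L_\gamma\le\alpha_\gamma\rho_\gamma$, it follows that $\rho_\gamma^2-n=Q_\gamma/\alpha_\gamma\le33\rho_\gamma$.

Hence $\rho_\gamma\le R:=33+\sqrt n$ for every asset but at most one. Requiring the coordinate of that asset to be negative costs a factor $1/2$ in (\ref{Y}). So $v_1\ge F(K-2,R)/(4K)$, and (\ref{Flow}) gives the claim.

(c) Let $n=0$. Then any market with all $\alpha_\gamma>1$ is predictable. Indeed $r_\gamma\ge(1-\alpha_\gamma^{-1/2})\sqrt{Q_\gamma}$, so $J>0$, and $r_\gamma=0$ would require $\pi_\gamma=0$. In that case moving a fraction $t$ of all trades to $\gamma$ would change $J$ into $(1-t)^2J+t^2$, which is smaller for small $t$. The symmetric market with $\alpha_\gamma=4$ thus shows that $v_*(K,0)\le1/K$.

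For the lower bound, (\ref{rule}) gives
\[
c(z)=\min_{S\ne\emptyset}\frac{1-\sum_{\gamma\in S}\rho_\gamma z_\gamma}{\sum_{\gamma\in S}1/k_\gamma},
\]
which is concave. Also $c=\sum_\gamma c\,\pi_\gamma=\sum_\gamma(k_\gamma\pi_\gamma-h_\gamma z_\gamma)\pi_\gamma$. With $n=0$, Eq.~(\ref{sc}) then yields
\[
\E c=\sum_\gamma(k_\gamma Q_\gamma-h_\gamma L_\gamma)=\sum_\gamma H_\gamma>0 .
\]
A convex function $f$ of a Gaussian vector satisfies $\Pb(f\le\E f)\ge1/2$ \cite{Kw}. Hence $\Pb(c>0)\ge1/2$. Equivalently, $\Pb(X<1)\ge1/2$ for $X=\sum_\gamma\rho_\gamma(z_\gamma)_+\ge Y$.

Let $\lambda=1-1/(4\sqrt K)$. The relative entropy of the law of $\lambda z$ with respect to that of $z$ is
\[
\tfrac K2(\lambda^2-1-2\log\lambda)\le\tfrac32K(1-\lambda)^2=\tfrac3{32}.
\]
By Pinsker's inequality the total variation distance between these laws is less than $1/4$, and the same holds for $z$ and $z/\lambda$. Since $X$ is homogeneous, $\Pb(X<\lambda)\ge1/4$. Thus $\E(1-Y)_+\ge1/(16\sqrt K)$, and (\ref{Y}) completes the proof.
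\end{proof}

\subsection{Volume and predictability without producers}

With two assets, the less predictable one attracts more volume (Theorem \ref{thm:bound}). With three this can fail even in the absence of producers.

\begin{theorem}\label{thm:H}
Consider the canonical game with $n=0$ and $\alpha_\gamma=\Lambda\bar\alpha_\gamma$, where the $\bar\alpha_\gamma>0$ are fixed and distinct. For large $\Lambda$ the market is predictable, and
\begin{align}
v_\gamma-v_\delta&=\frac{K-1}{K^2}\Big(\frac1{\alpha_\gamma}-\frac1{\alpha_\delta}\Big)+O(\Lambda^{-2}),\\
H_\gamma-H_\delta&=\frac{K-2}{K^3}\Big(\frac1{\alpha_\gamma}-\frac1{\alpha_\delta}\Big)+O(\Lambda^{-2}).
\end{align}
So for $K\ge3$ and large $\Lambda$, the more predictable of any two assets has the larger volume.
\end{theorem}

\begin{proof}
Predictability was shown in the proof of Theorem \ref{thm:sharp}(c). We have $1-k_\gamma=O(\Lambda^{-1/2})$ and $h_\gamma=O(\Lambda^{-1/2})$. Put $W=\sum_j1/k_j$ and $w_\gamma=1/(k_\gamma W)$. By (\ref{rule}),
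\[
k_\gamma\pi_\gamma=W^{-1}+h_\gamma z_\gamma-\sum_jw_jh_jz_j
\]
whenever all $K$ right-hand sides are positive. This fails with probability exponentially small in $\Lambda$. Writing $\simeq$ for equality up to exponentially small errors,
\[
v_\gamma\simeq w_\gamma,\qquad k_\gamma L_\gamma\simeq(1-w_\gamma)h_\gamma,\qquad
H_\gamma\simeq W^{-2}+\sum_jw_j^2h_j^2+(1-2w_\gamma)h_\gamma^2 .
\]
In particular $H_\gamma\to K^{-2}$, so $h_\gamma^2=H_\gamma/\alpha_\gamma$ is of exact order $1/\Lambda$. By (\ref{sc}),
\[
1-k_\gamma=\frac{k_\gamma L_\gamma}{\alpha_\gamma h_\gamma}\simeq\frac{1-w_\gamma}{\alpha_\gamma}.
\]
It follows that $W=K+O(\Lambda^{-1})$ and $w_\gamma=1/K+O(\Lambda^{-1})$, and then that
\[
\frac1{k_\gamma}=1+\frac{1-1/K}{\alpha_\gamma}+O(\Lambda^{-2}),\qquad
h_\gamma^2=\frac1{K^2\alpha_\gamma}+O(\Lambda^{-2}).
\]
Substituting these in the expressions for $v_\gamma$ and $H_\gamma$ and taking differences gives both formulas.
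\end{proof}

\section{Grand Canonical Minority Game with $K$ assets}
\label{sec:gc}

We now allow abstention, so that $\sum_\gamma v_\gamma$ may be less than one. A negative $\epsilon$ is an incentive to trade. Abstention acts as one more competitor, and for $\epsilon\le-1$ it costs exactly one more factor of two in the bound.

\begin{theorem}\label{thm:gc}
(a) In a predictable market with $-\infty<\epsilon<0$, one has $v_1\ge2^{-K}\min(1,|\epsilon|)$.

(b) Fix $K\ge2$ and a finite $\epsilon$. There is a sequence of predictable markets with $\alpha_1<\dots<\alpha_K$ and $H_1<\dots<H_K$ along which $v_\gamma\to2^{\gamma-K-1}$ for every $\gamma$. The same holds for $\epsilon=-\infty$, except that $v_1\to2^{1-K}$.

Hence the bound in (a) is optimal for every finite $\epsilon\le-1$, and the two constants in (\ref{main}) are approached simultaneously, by $v_1$ and $v_K$.
\end{theorem}

\begin{proof}
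(a) With asset $1$ alone, $p_1=\clip((x_1-\epsilon)/k_1;0,1)$. Since $k_1<1$, this is at least $\min(1,|\epsilon|)$ when $x_1\ge0$, an event of probability $1/2$. Now add the other $K-1$ assets using Lemmas \ref{lem:order} and \ref{lem:half}.

(b) Fix $0<\kappa_1<\dots<\kappa_K<1$. Let $\pi^*(z)$ be the almost surely unique vertex of $D$ that maximizes $\sum_\gamma\kappa_\gamma z_\gamma p_\gamma$. Set
\[
\bar\alpha_\gamma=\frac{L_\gamma(\pi^*)}{1-\kappa_\gamma}>0,\qquad \alpha_\gamma=\frac{\bar\alpha_\gamma}{\sqrt n}.
\]
As $n\to\infty$, the functional $J/\sqrt n$ converges uniformly to $J_\infty=\sum_\gamma\bar\alpha_\gamma(1-L_\gamma/\bar\alpha_\gamma)_+^2$. By convexity,
\[
J_\infty(\pi)-J_\infty(\pi^*)\ge2\,\E\sum_\gamma\kappa_\gamma z_\gamma(\pi^*_\gamma-\pi_\gamma)\ge0 .
\]
For minimizers $\pi$ of $J$, the left side tends to zero. Since the optimal vertex is unique, $\pi\to\pi^*$ in probability, and hence in $L^2$.

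Therefore $r_\gamma^2/\sqrt n\to\bar\alpha_\gamma\kappa_\gamma^2>0$ and $k_\gamma\to\kappa_\gamma$. For large $n$ the market is predictable, Lemma \ref{lem:order} shows that the $\alpha_\gamma$ are strictly increasing, and so are the $H_\gamma$.

Finally take $\kappa_\gamma=\theta^{K+1-\gamma}$ and let $\theta\to0$. In the limit, $\pi^*$ selects the largest $\gamma$ with $z_\gamma>0$, which is a given $\gamma$ with probability $2^{\gamma-K-1}$. If all coordinates are negative, it selects abstention for finite $\epsilon$ and asset $1$ for $\epsilon=-\infty$. A diagonal sequence in $\theta$ and $n$ completes the proof.
\end{proof}

These examples use specially chosen $\alpha_\gamma$. A reversal of the ranking needs no such tuning. It was observed in \cite{BDFM} that producers weaken the preference for the information-poor asset. Enough of them overturn it, unless there are only two alternatives.

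\begin{theorem}\label{thm:rev}
Fix $\alpha_1<\dots<\alpha_K$ and $\epsilon\in[-\infty,\infty)$, and suppose that $K\ge3$ or that $\epsilon$ is finite. For large $n$ the market is predictable, and
\begin{equation}
v_\gamma-v_\delta=\frac{C}{\sqrt n}\Big(\frac1{\alpha_\delta}-\frac1{\alpha_\gamma}\Big)+o(n^{-1/2}),
\label{rev}
\end{equation}
where $C>0$ depends only on $K$ and on whether $\epsilon$ is finite. In particular, $v_1<\dots<v_K$ and $H_1<\dots<H_K$ for all large $n$.
\end{theorem}

\begin{proof}
Since $L_\gamma<1$, the market is predictable once $n\alpha_1^2\ge1$. By (\ref{sc}), $k_\gamma=1-O(n^{-1/2})$ and
\begin{equation}
h_\gamma=\sqrt n\,(1+\eta_\gamma),\qquad \eta_\gamma=-\frac{L_\gamma}{\alpha_\gamma\sqrt n}+O(n^{-1}).
\label{eta}
\end{equation}
Thus $H_\gamma/n\to\alpha_\gamma$, which orders the predictabilities.

Suppose that the largest of $\epsilon,x_1,\dots,x_K$ exceeds the others by at least $1$. Then $p(x)$ is the corresponding vertex of $D$, for every $k\in(0,1]^K$. For $x_\gamma=h_\gamma z_\gamma$ this fails with probability $O(n^{-1/2})$.

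Let $M$ be the maximum of $z_3,\dots,z_K$ and, if $\epsilon$ is finite, of $0$. By hypothesis this list is not empty. With $\mathcal W=\{z_1>\max(z_2,M)\}$, the previous paragraph and symmetry show that every $L_\gamma$ tends to $\ell=\E[z_1;\mathcal W]>0$.

By strong concavity, $p(x)$ is Lipschitz in $k\in[1/2,1]^K$, uniformly in $x$. Replacing every $k_\gamma$ by $1$ thus changes $p$ by $O(n^{-1/2})$ on an event of probability $O(n^{-1/2})$, and changes $v_\gamma$ by $O(n^{-1})$. Call the resulting rule $\bar p$. It treats all assets alike.

Expanding the Gaussian density in $L^1$ with respect to the $\eta_j$, and using $0\le\bar p_\gamma\le1$, we find
\[
v_\gamma=\E\Big[\bar p_\gamma(\sqrt n\,z)\Big(1+\sum_j\eta_j(z_j^2-1)\Big)\Big]+O(n^{-1}).
\]
By symmetry,
\begin{equation}
v_\gamma-v_\delta=(\eta_\gamma-\eta_\delta)\,\E\big[\bar p_1(\sqrt n\,z)(z_1^2-z_2^2)\big]+O(n^{-1}).
\label{diff}
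\end{equation}
The expectation tends to $b=\E[z_1^2-z_2^2;\mathcal W]$. Integrating first over $z_2$,
\[
b=\E\int_M^\infty\varphi(y)\big[(y^2-1)\Phi(y)+y\varphi(y)\big]dy
=\E\Big[\varphi(M)\big(M\Phi(M)+\varphi(M)\big)\Big],
\]
because the integrand is the derivative of $-(y\varphi\Phi+\varphi^2)$. Since $y\Phi(y)+\varphi(y)=\E(Z+y)_+>0$, we have $b>0$. Equations (\ref{eta}) and (\ref{diff}) now give (\ref{rev}) with $C=b\ell$.
\end{proof}

For the canonical game with three assets, $b=\sqrt3/(4\pi)$ and $\ell=1/(2\sqrt\pi)$. For the canonical game with two assets one would have $M=-\infty$ and $b=0$, in agreement with Theorem \ref{thm:bound}.

\section{Conclusions}
\label{sec:concl}

We have determined how much of the preference for the information-poor asset survives in a predictable market with $K$ assets. By Theorems \ref{thm:bound} and \ref{thm:rev}, the rule that fewer patterns attract more volume holds for all such markets and all producer densities if and only if $K=2$ and trading is compulsory. For compulsory trading and general $K$, its optimal replacement is the bound $v_1\ge2^{1-K}$. Any fixed positive density of producers allows this bound to be attained up to a factor $e^{\Theta(\sqrt K)}$.

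Two questions remain open. Without producers we have located $v_*(K,0)$ only between $K^{-3/2}/32$ and $1/K$, and we expect the upper value to be correct. We have also left aside the phases in which some asset is unpredictable, where the volumes can depend on the initial scores \cite{BDFM}.

\appendix
\section{Proof of Proposition \ref{prop}}

In the canonical game, $\epsilon$ is to be read as $0$ in the formulas below.

\emph{Existence and uniqueness.} The functional $J$ is convex and continuous on a closed bounded convex subset of $L^2$, so it has a minimizer. On the segment joining two minimizers each convex function $r_\gamma^2$ must be affine. Since $r_\gamma\ge0$ is itself convex, it is then constant. If $r_\gamma>0$, the norm of the vector $(\pi_\gamma,\sqrt{n\alpha_\gamma})\in L^2\oplus\mathbb R$ is affine on the segment, so the two end vectors are positively proportional. As $r_\gamma$ is homogeneous of degree one in this vector, they coincide.

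\emph{Long times.} This is the usual argument for fictitious play or the Frank--Wolfe method \cite{FW}. Fix $N$ and the strategies. For $f\in D^N$ put
\[
v^N_\gamma(f)=\frac1N\sum_if_{i\gamma},\qquad
H^N_\gamma(f)=\frac1{NP_\gamma}\sum_\mu\Big(\sum_ia^\mu_{i\gamma}f_{i\gamma}+B^\mu_\gamma\Big)^2,
\]
and $G=\sum_\gamma(H_\gamma^N+2\epsilon v_\gamma^N)$. Let $f_{i\gamma}(t)=\delta_{s_i(t),\gamma}$, and let $\bar f(t)$ be its average over the times $0,\dots,t-1$.

The conditional mean of the increment of $U_{i\gamma}(t)-\epsilon t$ is $-\frac N2\partial_{i\gamma}G(f(t))$, and $\nabla G$ is affine. The strong law for martingales with bounded increments gives, almost surely,
\[
\frac{U_{i\gamma}(t)-\epsilon t}{t}=-\frac N2\partial_{i\gamma}G(\bar f(t))+o(1),\qquad
H_\gamma(t)=H^N_\gamma(\bar f(t))+o(1).
\]
So $f(t)$ minimizes $f\mapsto\nabla G(\bar f(t))\cdot f$ over $D^N$ up to $o(1)$. Let $g_t=G(\bar f(t))-\min G$. Convexity gives $\nabla G(\bar f(t))\cdot(f(t)-\bar f(t))\le-g_t+o(1)$. Since
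\[
\bar f(t+1)=\bar f(t)+\frac{f(t)-\bar f(t)}{t+1},
\]
we get $(t+1)g_{t+1}\le tg_t+o(1)$, and hence $g_t\to0$. Every limit point of $\bar f(t)$ therefore minimizes $G$.

\emph{Large populations.} For weights $w_\gamma>0$ and real $\theta_\gamma$, let
\[
\Psi_N(w,\theta)=\min_{f\in D^N}\sum_\gamma(w_\gamma H_\gamma^N+2\theta_\gamma v^N_\gamma),\qquad
\Psi(w,\theta)=\min_\pi\sum_\gamma(w_\gamma r_\gamma^2+2\theta_\gamma v_\gamma).
\]
We show that $\Psi_N\to\Psi$ in probability, following the convex Gaussian min-max method \cite{TOH}. Two published results are used.

(i) Universality (a special case of Theorem 2.3 of \cite{HS}). Let $m,d\to\infty$ with $m/d$ bounded away from $0$ and $\infty$. Consider two $m\times d$ matrices with independent centered entries, uniformly bounded sixth moments, and variances that agree entry by entry. Let $S\subset[-1,1]^d$, and let $\phi$ be Lipschitz for the maximum norm, uniformly in $d$. Then for any $C^3$ function $g$ that is bounded together with its first three derivatives, the values of
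\[
\E\,g\Big(\min_{y\in S}\big[m^{-2}|\mathsf Ay|^2+\phi(y)\big]\Big)
\]
for the two matrices $\mathsf A$ differ by $o(1)$.

(ii) Gordon's inequality \cite{Gordon}. Let $X_{f,u}$ and $Y_{f,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\E X_{f,u}X_{f',u'}\ge\E Y_{f,u}Y_{f',u'}$, with equality when $f=f'$. Then, for continuous deterministic $\psi$, the variable $\min_f\max_u(X+\psi)$ stochastically dominates $\min_f\max_u(Y+\psi)$.

Let $\mathsf A_\gamma$ be the matrix whose columns are the strategies of the speculators and producers of asset $\gamma$. Put $y_\gamma=(f_{1\gamma},\dots,f_{N\gamma},1,\dots,1)$, so that $H_\gamma^N=|\mathsf A_\gamma y_\gamma|^2/(NP_\gamma)$. Apply (i) to the block-diagonal matrix with blocks $m\sqrt{w_\gamma/(NP_\gamma)}\,\mathsf A_\gamma$, where $m=\sum_\gamma P_\gamma$. This allows us to take the $\mathsf A_\gamma$ standard Gaussian.

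For a large constant $R$, with probability tending to one,
\[
\Psi_N=\min_f\max_{|u_\gamma|\le R}\sum_\gamma\Big[w_\gamma\Big(\frac{2u_\gamma\cdot\mathsf A_\gamma y_\gamma}{\sqrt{NP_\gamma}}-|u_\gamma|^2\Big)+2\theta_\gamma v_\gamma^N\Big].
\]
The minimum and maximum can be exchanged, by the minimax theorem. In each block compare
\[
u\cdot\mathsf Ay+g_0|u||y|\qquad\text{with}\qquad |y|\,g\cdot u-|u|\,\zeta\cdot y,
\]
where the scalar $g_0$ and the vectors $g,\zeta$ are standard Gaussian, all independent. The added term $g_0|u||y|$ changes the objective by $o(1)$ uniformly. The difference of the covariances is
\[
(|u||u'|-u\cdot u')(|y||y'|-y\cdot y')\ge0,
\]
and it vanishes if $f=f'$ or if $u=u'$.

Let $\Psi'_N$ be the min-max value for the second process. By (ii), $\Psi_N+o(1)$ stochastically dominates $\Psi'_N$. Now apply (ii) to the negated processes, with the roles of $f$ and $u$ exchanged. This shows that $\Psi_N+o(1)$ is dominated by the max-min value for the second process, which is at most $\Psi'_N$. It is thus enough to find the limit of $\Psi'_N$.

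Maximizing over $u_\gamma$ gives $w_\gamma(|y_\gamma||g_\gamma|-\zeta_\gamma\cdot y_\gamma)_+^2/(NP_\gamma)$. Uniformly in $f$, this equals $w_\gamma r_\gamma^2+o(1)$, with $r_\gamma$ computed under the empirical law of the $N$ vectors $(\zeta_{1i},\dots,\zeta_{Ki})$. That law converges to the standard Gaussian law in the quadratic Wasserstein distance.

The minimum is continuous for this distance. Indeed, given a coupling $(z,z')$ and a map $\pi(z)$, the map $\E[\pi(z)|z']$ takes values in $D$. It has the same $v_\gamma$, no larger $Q_\gamma$, and a value of $L_\gamma$ within $(\E|z-z'|^2)^{1/2}$ of the original one. The same holds with $z$ and $z'$ exchanged. Hence $\Psi_N\to\Psi$.

\emph{Observables.} Let $\omega_0$ be the point $w_\gamma=1$, $\theta_\gamma=\epsilon$. Write $O_N(f)=(H^N_\gamma,2v^N_\gamma)_\gamma$ and $O(\pi)=(r_\gamma^2,2v_\gamma)_\gamma$. For a coordinate vector $e$ and small $\tau>0$, every minimizer $f$ of $G$ satisfies
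\[
\frac{\Psi_N(\omega_0+\tau e)-\Psi_N(\omega_0)}{\tau}\le e\cdot O_N(f)\le\frac{\Psi_N(\omega_0)-\Psi_N(\omega_0-\tau e)}{\tau}.
\]
Let $\pi^{\pm\tau}$ attain $\Psi(\omega_0\pm\tau e)$. As $N\to\infty$, the limit of the left side is at least $e\cdot O(\pi^{\tau})$, and that of the right side is at most $e\cdot O(\pi^{-\tau})$.

As $\tau\to0$ we have $J(\pi^{\pm\tau})\to\min J$, so $\pi^{\pm\tau}$ converges weakly to the unique minimizer $\pi$. The volumes are weakly continuous. Each $r_\gamma^2$ is weakly lower semicontinuous and their sum converges, so each of them converges. Thus $O(\pi^{\pm\tau})\to O(\pi)$. It follows that $O_N(f)\to O(\pi)$ in probability, uniformly over the minimizers $f$ of $G$. Together with the long-time step, this proves the proposition. \qed

\begin{thebibliography}{99}
\bibitem{CZ} D. Challet and Y.-C. Zhang, {\it Physica A} {\bf 246}, 407 (1997).
\bibitem{book} D. Challet, M. Marsili and Y.-C. Zhang, {\it Minority Games} (Oxford University Press, 2005).
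\bibitem{cool} A. C. C. Coolen, {\it The Mathematical Theory of Minority Games} (Oxford University Press, 2005).
\bibitem{CMZ} D. Challet, M. Marsili and R. Zecchina, {\it Phys. Rev. Lett.} {\bf 84}, 1824 (2000).
\bibitem{GCMG} D. Challet and M. Marsili, {\it Phys. Rev. E} {\bf 68}, 036132 (2003).
\bibitem{BDFM} G. Bianconi, A. De Martino, F. F. Ferreira and M. Marsili, Multi-asset minority games, {\it Quantitative Finance} {\bf 8}, 225 (2008); arXiv:physics/0603152.
\bibitem{review} A. De Martino and M. Marsili, Statistical mechanics of socio-economic systems with heterogeneous agents, arXiv:physics/0606107.
\bibitem{DPS} A. De Martino, I. P\'erez Castillo and D. Sherrington, On the strategy frequency problem in batch Minority Games, arXiv:physics/0611188.
\bibitem{WW} K. Wawrzyniak and W. Wi\'slicki, Multi-market minority game: breaking the symmetry of choice, arXiv:0809.3978.
\bibitem{ERS} S. N. Evans, R. L. Rivest and P. B. Stark, Leading the field: Fortune favors the bold in Thurstonian choice models, arXiv:1409.5924.
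\bibitem{Kw} S. Kwapie\'n, A remark on the median and the expectation of convex functions of Gaussian vectors, in {\it Probability in Banach Spaces 9} (Birkh\"auser, 1994), p.~271.
\bibitem{FW} M. Frank and P. Wolfe, {\it Naval Res. Logist. Quart.} {\bf 3}, 95 (1956); D. Monderer and L. S. Shapley, {\it J. Econ. Theory} {\bf 68}, 258 (1996).
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, in {\it Proc. 28th Conference on Learning Theory} (2015); M. Stojnic, A framework to characterize performance of LASSO algorithms, arXiv:1303.7291.
\bibitem{HS} Q. Han and Y. Shen, Universality of regularized regression estimators in high dimensions, {\it Ann. Statist.} {\bf 51}, 1799 (2023); numbering as in arXiv:2206.07936.
\bibitem{Gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, {\it Israel J. Math.} {\bf 50}, 265 (1985).
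\end{thebibliography}

\end{document}
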